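\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Dimension-Free Hybrid Conditional Gradient - Smoothing Algorithms
for Sparse and Low Rank Regularization}
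\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

{\em Conditional gradient} methods are attractive for trace norm regularization
for two reasons. An iteration needs only dominant singular vectors, and the number
of iterations does not depend on the size of the matrix. Argyriou, Signoretto and
Suykens \cite{hcgs} extended the first property to problems with
{\em simultaneous sparsity and low rank} penalties,
\begin{equation}
\min\left\{F(X):=f(X)+\lambda\|X\|_1+\mu\|X\|_{tr}\;:\;X\in\calK,\ \|X\|_{tr}\le B\right\}.
\label{eq:problem}
\end{equation}
Here $f$ is convex with an $L$-Lipschitz gradient, $\|\cdot\|_1$ is the
elementwise $\ell_1$ norm, and $\calK$ is either $\R^{n\times n}$ or the positive
semidefinite cone. Graph denoising, covariance estimation and the convex
relaxation of sparse PCA are all of this type \cite{emile,aspremont}.

The second property is lost in the analysis of their {\em hybrid conditional
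gradient - smoothing} algorithm (HCGS). The $\ell_1$ penalty has Lipschitz constant
$\lambda n$, so the guaranteed number of iterations grows as $n^2$ and the
guaranteed running time as $n^4$. Yet the simulations in \cite{hcgs} show running
times of order $n^2$. It is suggested there that the dimension be removed by
rescaling the objective, but this rescales the accuracy too. Later algorithms
have the same difficulty, as we recall in Section \ref{sec:uniform}.

In this paper we show that the dimension can be removed, {\em uniformly in
$\lambda$} and hence at every level of sparsity. The natural scale of the problem is
\begin{equation}
\Gamma=\|\calS(\nabla f(0);\lambda/2)\|_F+17LB,
\label{eq:gamma}
\end{equation}
where $\calS$ is soft thresholding. Thus $\Gamma$ is at most a constant times the
Lipschitz constant bound $\|\nabla f(0)\|_F+LB$ for the loss alone, and it ignores
entries below $\lambda/2$. In Section \ref{sec:weighted} we give a
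{\em weighted} hybrid algorithm which, up to absolute constants, has the
following guarantees for all $n$ and $\lambda$.
\begin{itemize}
\item If there is a minimizer of rank $r$ and $\mu>0$, the error after $k$
iterations is $(r\Gamma^2/\mu+\Gamma)B/\sqrt k$. This is the rate of HCGS with
$\lambda n$ replaced by $r\Gamma^2/\mu$. For any $\mu\ge0$, accuracy
$\eps\Gamma B$ takes $r^2/\eps^4$ iterations.
\item On the semidefinite cone the same bounds hold with $r=1$, {\em whatever the
rank of the minimizer}.
\item With no assumption on the minimizers, accuracy $\eps\Gamma B$ takes a number
of iterations that depends on $\eps$ only. For $\calK=\R^{n\times n}$ our bound on
this number is exponential. For $\mu=0$ it becomes polynomial if the radius $B$
may be exceeded by any fixed fraction.
\end{itemize}
For fixed $\eps$ the total work, apart from the gradients of $f$, is $n^2$ times
a power of $\log n$.

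The third statement rests on a geometric fact of independent interest
(Theorem \ref{thm:cara}). Every matrix can be approximated by one whose rank is
independent of the dimension, while {\em both} its trace norm and its $\ell_1$ norm
are essentially not increased. Truncated singular value decompositions and
direct sampling of rank one terms give no such control of the $\ell_1$ norm.

Section \ref{sec:applications} specializes the results to the matrix problems of
\cite{hcgs}. Section \ref{sec:lower} shows that no method with low rank iterates
can replace the Frobenius norm in \eqref{eq:gamma} by the operator norm.

\section{Preliminaries from Matrix Analysis}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a
matrix, $X_i$ for the $i$-th row of $X$ and $\odot$ for the elementwise product.
Soft thresholding, $\calS(X;t)=\sgn(X)\odot(|X|-t)_+$, is nonexpansive in the
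Frobenius norm. The singular value decomposition of a matrix of rank $r$ gives a
{\em balanced factorization} $X=A\tilde A^\top$, in which $A,\tilde A$ have $r$
columns, $A^\top A=\tilde A^\top\tilde A$ and $\|A\|_F^2=\|X\|_{tr}$. The rows of
$A,\tilde A$ are denoted by $a_i,\tilde a_j$. If $X\succeq0$ we take $\tilde A=A$.

The first lemma says that one decomposition into rank one terms is optimal for two
trace norms at once. The diagonalization in its proof is the one used by Fuchs
and Caves for quantum fidelity \cite{fuchs}.

\begin{lemma}
\label{lem:two}
Let $X\in\R^{n\times n}$ have rank $r$ and let $D,E$ be positive diagonal matrices.
Then $X=\sum_{l=1}^ru_lv_l^\top$, where $\|u_l\|=\|v_l\|$ and
\[
\sum_l\|u_l\|\,\|v_l\|=\|X\|_{tr},\qquad \sum_l\|Du_l\|\,\|Ev_l\|=\|DXE\|_{tr}.
\]
\end{lemma}

\begin{proof}
Take a balanced factorization and let $M=A^\top D^2A$,
$\tilde M=\tilde A^\top E^2\tilde A$. The positive definite matrix
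$T=M^{-1/2}(M^{1/2}\tilde MM^{1/2})^{1/2}M^{-1/2}$ satisfies $TMT=\tilde M$.
Let $o_l$ be orthonormal eigenvectors of $T$ with eigenvalues $t_l$, and put
$u_l=Ao_l$, $v_l=\tilde Ao_l$. Only the last identity needs an argument. We have
$\|Ev_l\|^2=o_l^\top TMTo_l=t_l^2\|Du_l\|^2$, so
\[
\sum_l\|Du_l\|\,\|Ev_l\|=\sum_lt_l\,o_l^\top Mo_l=\tr(TM)=\tr\bigl((M^{1/2}\tilde MM^{1/2})^{1/2}\bigr).
\]
This equals $\|DXE\|_{tr}$, because the nonzero squared singular values of
$(DA)(E\tilde A)^\top$ are the eigenvalues of $M\tilde M$.
\end{proof}

A limiting case is known in the theory of nest algebras, as the dual form of
Arveson's distance formula \cite{arveson,power}.

\begin{corollary}
\label{cor:stair}
Let $x,y$ be positive vectors, $c>0$ and $\Omega=\{(i,j):x_iy_j\ge c\}$. A matrix
$X$ supported on $\Omega$ is a sum of rank one matrices supported on $\Omega$ whose
trace norms add up to $\|X\|_{tr}$.
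\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:two} with $D_{ii}=x_i^{-h}$, $E_{jj}=(c/y_j)^h$ and $h>0$. Then
$\|DXE\|_{tr}\le\|X\|_1$, so the $(i,j)$ entry of each term is at most
$\|X\|_1(x_iy_j/c)^h$ in modulus. Let $h\to\infty$ along a sequence on which the
terms converge.
\end{proof}

The next lemma is a form of the little Grothendieck inequality \cite{pisier_gt}.

\begin{lemma}
\label{lem:gauss}
For all $a_1,\dots,a_n\in\R^r$ and every matrix $M$ with $r$ columns,
\[
\sum_i\|Ma_i\|\le\sqrt{\pi/2}\;\|M\|_F\Bigl(\sum_{i,j}|\lb a_i,a_j\rb|\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $w=M^\top\xi$ with $\xi$ standard Gaussian. The left side is
$\sqrt{\pi/2}\;\mathbb{E}\sum_i|\lb w,a_i\rb|$. Moreover
$\sum_i|\lb w,a_i\rb|\le\|w\|\max_{\pm}\|\sum_i\pm a_i\|$ and
$\mathbb{E}\|w\|\le\|M\|_F$.
\end{proof}

Finally, for a matrix $b$ with positive entries, consider the Moreau envelope of
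$\lambda\|\cdot\|_1$ with a separate parameter for each entry,
\[
g_b(X)=\max\Bigl\{\lb U,X\rb-\tfrac12\sum_{i,j}b_{ij}U_{ij}^2:|U_{ij}|\le\lambda\text{ for all }i,j\Bigr\}.
\]

\begin{lemma}
\label{lem:moreau}
The maximizer $U=\nabla g_b(X)$ is obtained by clipping $X_{ij}/b_{ij}$ to
$[-\lambda,\lambda]$, and
\begin{itemize}
\item $g_b(X)\le\lb U,X\rb$ and
$g_b(X+H)\le g_b(X)+\lb U,H\rb+\frac12\sum H_{ij}^2/b_{ij}$,
\item $\lambda\|\cdot\|_1\le g_b+\frac{\lambda^2}2\sum b_{ij}$ and
$g_{b'}\le g_b+\frac{\lambda^2}2\sum(b_{ij}-b'_{ij})_+$.
\end{itemize}
\end{lemma}

\begin{proof}
The maximization separates over entries, and $U_{ij}$ is a $1/b_{ij}$-Lipschitz
function of $X_{ij}$. The inequalities follow from this and the definition.
\end{proof}

\section{Hybrid Algorithm with Uniform Smoothing}
\label{sec:uniform}

Applied to \eqref{eq:problem}, HCGS takes conditional gradient steps on $f+g_b$
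with all $b_{ij}$ equal to $\beta/\sqrt k$. With the best $\beta$, its error bound is
\begin{equation}
\calO\left(\frac{LB^2}{k}+\frac{\lambda nB}{\sqrt k}\right).
\label{eq:old}
\end{equation}
For a general Lipschitz term this is optimal among linear optimization based
methods \cite{lan}, so any improvement has to use the structure of the two norms.

The Euclidean Lipschitz constant also governs the homotopy conditional gradient
method \cite{yurtsever}, the Moreau envelope methods of \cite{moles} and the
nonsmooth weak proximal method of \cite{garber_wpo}. The low rank extragradient
method \cite{garber_kaplan} has a faster rate, but it needs a warm start and
strict complementarity, and its bound contains the diameter of the dual box.
Among non-Euclidean methods, the smoothing scheme of \cite{aspremont} costs
$\calO(n^4\sqrt{\log n}/\eps)$ for sparse PCA. The width parameter of the
box-spectraplex solver of \cite{jambulapati} is of order $\lambda n$ on that problem.

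Other methods exploit strong sparsity. Recent work on sparse PCA reaches running
time quadratic in $n$ under a statistical model \cite{kumar}, or for a bicriteria
certification task \cite{iakovidis}. These methods do not solve the relaxation, and
their cost grows with the size of the support. One can also eliminate variables in
advance, in the spirit of \cite{zhang}. For linear $f$, at most $4\Gamma^2/\lambda^2$
rows or columns of $\nabla f$ contain an entry of modulus above $\lambda$, and the
others may be dropped. This replaces $\lambda n$ in \eqref{eq:old} by
$\min\{\lambda n,4\Gamma^2/\lambda\}$. At $\lambda=\Gamma/\sqrt n$ the resulting
bound is still of order $n$ iterations and $n^3$ operations. We know of no earlier
iteration bound for \eqref{eq:problem} that is uniform in both $n$ and $\lambda$.

\section{Weighted Hybrid Algorithm}
\label{sec:weighted}

\subsection{Description of the Weighted Algorithm}

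We consider problem \eqref{eq:problem} under the following conditions.

\begin{assumption}
\label{ass:main}
\mbox{}
\begin{itemize}
\item Either $\calK=\calH=\R^{n\times n}$ (the {\em general case}), or $\calH$ is
the space of symmetric matrices and $\calK$ the positive semidefinite cone (the
{\em semidefinite case}).
\item $f:\calH\to\R$ is convex and $\nabla f$ is $L$-Lipschitz in the Frobenius
norm, $L\ge0$.
\item $\lambda>0$, $\mu\ge0$ and $B>0$.
\item $\Gamma$ is positive and at least the right side of \eqref{eq:gamma}.
\end{itemize}
\end{assumption}

\noindent Rectangular matrices are covered by padding with zeros.

Algorithm \ref{alg:main} differs from HCGS in two ways. First, it smooths entry
$(i,j)$ with a parameter proportional to $p_iq_j$, where $p,q$ are row and column
weights read off the gradients of $f$. The weights will have bounded sums, so the
smoothing error does not grow with $n$. (Coordinatewise weights built from past
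gradients are familiar from \cite{adagrad}.) The price is a large curvature on entries
of small weight. The second change is therefore to restrict the steps by the
weighted trace norm
\[
N_{p,q}(X)=\|DXE\|_{tr},\qquad D=\diag(p)^{-1/2},\quad E=\diag(q)^{-1/2}.
\]
Thanks to Lemma \ref{lem:two}, such steps still need only dominant singular vectors.

\begin{lemma}
\label{lem:oracle}
Let $Z\in\calH$, $\kappa>0$, $\delta\in(0,1]$ and $p,q\in[1/n,1]^n$, with $p=q$ in the
semidefinite case. Let
\[
m=\max\{\lb Z,X\rb:X\in\calK,\ \|X\|_{tr}\le1,\ N_{p,q}(X)\le\kappa\}.
\]
From $\calO(\log(2n)\log(2/\delta))$ dominant singular pairs (top eigenvectors in
the semidefinite case), each optimal in value up to $\delta\Gamma$, one obtains
$Y\in\calK$ of rank at most two with
\[
\|Y\|_{tr}\le1,\qquad N_{p,q}(Y)\le6\kappa,\qquad \lb Z,Y\rb\ge\min\{m,\Gamma\}-3\delta\Gamma.
\]
\end{lemma}

\begin{proof}
Write $N=N_{p,q}$. Fix $s\in(0,1]$, put $\theta=s/(2\kappa)$ and define
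\[
\Delta_t=(I+\theta tD^2)^{-1/2},\qquad\tilde\Delta_t=(I+\theta t^{-1}E^2)^{-1/2}.
\]
In the general case, let $\sigma$ be the maximum of $\|\Delta_tZ\tilde\Delta_t\|$ over
the powers of two $t\in[n^{-1/2},n^{1/2}]$. If $\|u\|=\|v\|>0$, one of these $t$ is within
a factor two of $\|Ev\|/\|Du\|$, and then
\[
u^\top Zv\le\tfrac\sigma2\bigl(\|\Delta_t^{-1}u\|^2+\|\tilde\Delta_t^{-1}v\|^2\bigr)
\le\sigma\bigl(\|u\|\,\|v\|+2\theta\|Du\|\,\|Ev\|\bigr).
\]
Summing over the terms in Lemma \ref{lem:two} gives $m\le(1+s)\sigma$. In the
semidefinite case, use only $t=1$ and let $\sigma$ be the positive part of the largest
eigenvalue of $\Delta_1Z\Delta_1$. The same bound follows from the spectral
decomposition of $X$.

Compute $t$ and vectors $u,v$ of norm at most one with
$u^\top\Delta_tZ\tilde\Delta_tv\ge\sigma-\delta\Gamma$, where $u=v$ (possibly zero) in
the semidefinite case. Set $Y_s=(1+s)\Delta_tuv^\top\tilde\Delta_t$. Then
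$\lb Z,Y_s\rb\ge m-2\delta\Gamma$, and the Cauchy-Schwarz inequality gives
$\|Y_s\|_{tr}+\theta N(Y_s)\le1+s$. With $e_s=\|Y_s\|_{tr}-1$, this implies
\[
-1\le e_s\le s,\qquad N(Y_s)\le2\kappa(1-e_s/s).
\]

Do this for $s=1,\frac12,\frac14,\dots$, ending with the first $s\le\delta$.
If $e_1\le0$, return $Y_1$. If every $e_s$ is positive, return $Y_s/(1+e_s)$ for the last
$s$; its value is at least $(1-\delta)\min\{m,\Gamma\}-2\delta\Gamma$. Otherwise
$e_s\le0<e_{2s}$ for some $s$. Choose $w\in[0,1]$ with $we_s+(1-w)e_{2s}=0$ and return
$Y=wY_s+(1-w)Y_{2s}$. Then $\|Y\|_{tr}\le1$ and
$N(Y)\le2\kappa(1+(1-w)e_{2s}/s)\le6\kappa$.
\end{proof}

\begin{algorithm}[t]
\caption{Weighted hybrid conditional gradient - smoothing algorithm.}
\label{alg:main}
\begin{algorithmic}
\STATE {\bf Input}~ $\Lambda>0$. Set $X_1=0$, $p_0=q_0=0$, $\alpha_k=\frac2{k+1}$,
$\beta_k=\frac{10\Lambda B}{\lambda^2\sqrt k}$.
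\FOR{$k=1,2,\dots$}
\STATE (I)~ $C_k\leftarrow-\nabla f(X_k)$, \ $S_k\leftarrow\calS(C_k;\lambda/2)$
\STATE (II)~ $p_{k,i}\leftarrow\max\Bigl\{\frac1n,\ \sqrt{\frac{k-1}k}\,p_{k-1,i},\ \|(S_k)_i\|^2/\Gamma^2\Bigr\}$
for every $i$, and likewise $q_k$ from the columns of $S_k$
\STATE (III)~ $b_k\leftarrow\beta_kp_kq_k^\top$, \ $Z_k\leftarrow C_k-\nabla g_{b_k}(X_k)$
\STATE (IV)~ $Y\leftarrow$ output of Lemma \ref{lem:oracle} for $Z_k,p_k,q_k$,
$\kappa=\Lambda/\lambda$, $\delta=1/\sqrt k$
\STATE (V)~ $Y_k\leftarrow BY$ if $\lb Z_k,Y\rb>\mu$, and $Y_k\leftarrow0$ otherwise
\STATE (VI)~ $X_{k+1}\leftarrow(1-\alpha_k)X_k+\alpha_kY_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

All iterates are feasible and $\rank X_{k+1}\le2k$. The parameter $\Lambda$ takes
the place of the Lipschitz constant $\lambda n$.

\subsection{Convergence Rate}

We first bound the weights. We then show that the restriction on $N_{p,q}$ does not
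exclude the matrices that matter, and finally derive a recursion for the smoothed
objective, as in \cite{hcgs}. Let $D_k,E_k$ be the diagonal matrices associated
with $p_k,q_k$.

\begin{lemma}
\label{lem:weights}
For every $k$, the vectors $p_k,q_k$ lie in $[1/n,1]^n$ and each has sum at most $2$.
Moreover $\|D_k(Y_k-X_k)E_k\|_F\le18\kappa B$.
\end{lemma}

\begin{proof}
Put $T_j=j^{1/4}S_j$ and $T_0=0$. Unrolling (II) gives
\[
p_{k,i}=\max\Bigl\{\tfrac1n,\ \Gamma^{-2}k^{-1/2}\max_{j\le k}\|(T_j)_i\|^2\Bigr\}.
\]
We have $\|S_j\|_F\le\|S_1\|_F+LB$ and $\|S_{j+1}-S_j\|_F\le2LB\alpha_j$. By
Minkowski's inequality,
\begin{align*}
\Bigl(\sum_i\max_{j\le k}\|(T_j)_i\|^2\Bigr)^{1/2}&\le\sum_{j\le k}\|T_j-T_{j-1}\|_F\\
&\le k^{1/4}(\|S_1\|_F+LB)+4LB\sum_{j<k}j^{-3/4}\le k^{1/4}\Gamma.
\end{align*}
This proves the claims on $p_k$, and $q_k$ is treated in the same way.

Let $R=6\kappa B$, so that $\|D_kY_kE_k\|_F\le R$. It remains to check by induction
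that $\|D_kX_kE_k\|_F\le2R$. Since $p_{k+1,i}\,q_{k+1,j}\ge\frac k{k+1}p_{k,i}\,q_{k,j}$,
\[
\|D_{k+1}X_{k+1}E_{k+1}\|_F\le\sqrt{\tfrac{k+1}k}\,(2-\alpha_k)R=2R\sqrt{\tfrac k{k+1}}\le2R.\qedhere
\]
\end{proof}

In the general case, let $\calK_r$ be the set of matrices of rank at most $r\ge1$.
{\em In the semidefinite case we put $r=1$ and $\calK_r=\calK$}, so that no rank
restriction is imposed. The next lemma is the point at which the dimension disappears.

\begin{lemma}
\label{lem:local}
Let $C\in\calH$ and let $p,q$ be positive vectors, equal in the semidefinite case.
Suppose that row $i$ of $S=\calS(C;\lambda/2)$ has norm at most $\Gamma\sqrt{p_i}$ and
column $j$ has norm at most $\Gamma\sqrt{q_j}$, for all $i,j$. Let $X$ maximize
$h(X)=\lb C,X\rb-\lambda\|X\|_1$ over $\{X\in\calK_r:\|X\|_{tr}\le1\}$, with value $\nu>0$.
Then
\[
N_{p,q}(X)\le\frac{r\Gamma^2}{\lambda\nu}.
\]
\end{lemma}

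\begin{proof}
By homogeneity, $\|X\|_{tr}=1$ and $h\le\nu\|\cdot\|_{tr}$ on $\calK_r$. Take a balanced
factorization and let $h_i=\lb C_i,X_i\rb-\lambda\|X_i\|_1$. Replace $a_i$ by
$(1+t)a_i$, where $|t|<1$. In the general case we keep $\tilde A$ fixed and obtain
\[
\nu+th_i\le\nu\bigl(1+(2t+t^2)\|a_i\|^2\bigr)^{1/2}.
\]
In the semidefinite case we change both factors and obtain
$\nu+2th_i+\calO(t^2)\le\nu(1+2t\|a_i\|^2)$. As $t$ may have either sign,
$h_i=\nu\|a_i\|^2$ in both cases. The entries of $C-S$ have modulus at most
$\lambda/2$, and so
\begin{equation}
\nu\|a_i\|^2+\tfrac\lambda2\|X_i\|_1\le\lb S_i,X_i\rb\le\Gamma\sqrt{p_i}\,\|X_i\|.
\label{eq:row}
\end{equation}

In the general case, insert $\|X_i\|=\|\tilde Aa_i\|\le\|a_i\|$ and maximize over
$\|a_i\|$. This gives $\|X_i\|_1\le\Gamma^2p_i/(2\lambda\nu)$, and the columns
satisfy the same bound with $q_j$. For unit vectors $u,v$,
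\[
|u^\top DXEv|\le\Bigl(\sum_{i,j}|X_{ij}|\frac{u_i^2}{p_i}\Bigr)^{1/2}
\Bigl(\sum_{i,j}|X_{ij}|\frac{v_j^2}{q_j}\Bigr)^{1/2}\le\frac{\Gamma^2}{2\lambda\nu}.
\]
The assertion follows since $DXE$ has rank at most $r$.

In the semidefinite case, $N_{p,p}(X)=\sum_i\|a_i\|^2/p_i$. Let
$z=\sum_i\|X_i\|_1/p_i$. By symmetry and the arithmetic-geometric mean inequality,
$\sum_{i,j}|X_{ij}|/\sqrt{p_ip_j}\le z$. Divide \eqref{eq:row} by $p_i$, sum, and apply
Lemma \ref{lem:gauss} to the vectors $a_i/\sqrt{p_i}$ with $M=A$. We obtain
\[
\nu N_{p,p}(X)\le\Gamma\sqrt{\frac{\pi z}2}-\frac{\lambda z}2\le\frac{\pi\Gamma^2}{4\lambda}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
Let $X\in\calK_r$ be feasible. Define
\[
\tau=\frac{r\Gamma^2}\Lambda,\qquad\zeta=B(\tau-\mu)_+,\qquad
\Phi_k=f(X_k)+g_{b_k}(X_k)+\mu\|X_k\|_{tr}-F(X).
\]
Then, for every $k$,
\begin{equation}
\Phi_{k+1}\le(1-\alpha_k)\Phi_k+\alpha_k\left(\zeta+\frac{(48\Lambda+4\Gamma)B}{\sqrt k}\right).
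\label{eq:recursion}
\end{equation}
Moreover, let $\mu_X=(\lb-\nabla f(X),X\rb-\lambda\|X\|_1)/B$. If $2\tau\le\mu_X$ and
$8LB\tau\le\mu_X^2$, then \eqref{eq:recursion} holds with $\zeta=0$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:weights}, the entries of $b_k$ sum to at most $4\beta_k$. Also
$b_{k+1}\ge(\frac k{k+1})^{3/2}b_k\ge(1-\frac34\alpha_k)b_k$ elementwise.
Lemma \ref{lem:moreau} therefore gives
\[
g_{b_{k+1}}\le g_{b_k}+\tfrac32\alpha_k\lambda^2\beta_k=g_{b_k}+15\alpha_k\Lambda B/\sqrt k.
\]
Along the step (VI), the second order terms of $f$ and $g_{b_k}$ are at most
\[
2LB^2\alpha_k^2\le\alpha_k\frac{\Gamma B}{\sqrt k}\qquad\text{and}\qquad
\frac{\alpha_k^2(18\kappa B)^2}{2\beta_k}\le33\alpha_k\frac{\Lambda B}{\sqrt k}.
\]
Let $\psi(Y)=\lb Z_k,Y\rb-\mu\|Y\|_{tr}$. Using convexity of the trace norm, we obtain
\begin{equation}
\Phi_{k+1}\le\Phi_k+\alpha_k\bigl(\psi(X_k)-\psi(Y_k)\bigr)+\alpha_k\frac{(48\Lambda+\Gamma)B}{\sqrt k}.
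\label{eq:descent}
\end{equation}

Let $h$ and $\nu\ge0$ be as in Lemma \ref{lem:local} with $C=C_k$. Note that
$\nu\le\|S_k\|_F\le\Gamma$, and that $h\le\lb Z_k,\cdot\rb$ because the entries of
$\nabla g_{b_k}$ lie in $[-\lambda,\lambda]$. Step (V) ensures that
$\psi(Y_k)\ge B(\lb Z_k,Y\rb-\mu)_+$.

If $\nu\ge\tau$, the maximizer in Lemma \ref{lem:local} satisfies
$N_{p_k,q_k}\le\kappa$. Hence $m\ge\nu$ in Lemma \ref{lem:oracle}, and
$\psi(Y_k)\ge B(\nu-\mu)_+-3\Gamma B/\sqrt k$. If $\nu<\tau$, then
$\psi(Y_k)\ge0\ge B(\nu-\mu)_+-\zeta$. Since $h(X)-\mu\|X\|_{tr}\le B(\nu-\mu)_+$,
in both cases
\begin{equation}
\psi(Y_k)\ge\lb C_k,X\rb-\lambda\|X\|_1-\mu\|X\|_{tr}-\frac{3\Gamma B}{\sqrt k}-\zeta\,\mathbf 1_{\{\nu<\tau\}}.
\label{eq:step}
\end{equation}
On the other hand, $\psi(X_k)\le\lb C_k,X_k\rb-g_{b_k}(X_k)-\mu\|X_k\|_{tr}$ by
Lemma \ref{lem:moreau}. Put $d_k=f(X)-f(X_k)+\lb C_k,X-X_k\rb$, which is nonnegative
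by convexity. Subtracting \eqref{eq:step} yields
\[
\psi(X_k)-\psi(Y_k)\le-\Phi_k-d_k+\frac{3\Gamma B}{\sqrt k}+\zeta\,\mathbf 1_{\{\nu<\tau\}}.
\]
Together with \eqref{eq:descent}, this proves \eqref{eq:recursion}.

For the last assertion, observe that
$\nu\ge h(X/B)\ge\mu_X-\|\nabla f(X_k)-\nabla f(X)\|_F$. If $\nu<\tau$, the two
gradients are thus more than $\mu_X/2$ apart, and in particular $L>0$. The standard
inequality $d_k\ge\|\nabla f(X_k)-\nabla f(X)\|_F^2/(2L)$
\cite[Thm.~2.1.5]{nesterov_book} then gives $d_k\ge\mu_X^2/(8L)\ge B\tau\ge\zeta$.
\end{proof}

\begin{corollary}
\label{cor:rate}
With the notation of Theorem \ref{thm:main}, for every $k$,
\[
F(X_{k+1})-F(X)\le\frac{(116\Lambda+8\Gamma)B}{\sqrt k}+\zeta.
\]
In particular:
\begin{itemize}
\item[(a)] if $\mu>0$ and $\Lambda=r\Gamma^2/\mu$, the term $\zeta$ vanishes;
\item[(b)] if $\mu_X>0$ and $\Lambda=r\Gamma^2\max\{2/\mu_X,\,8LB/\mu_X^2\}$, the term
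$\zeta$ may be omitted;
\item[(c)] if $\eps\in(0,1]$ and $\Lambda=2r\Gamma/\eps$, then
$F(X_{k+1})-F(X)\le\eps\Gamma B$ for all $k\ge(480r)^2/\eps^4$.
\end{itemize}
\end{corollary}

\begin{proof}
Unrolling \eqref{eq:recursion} gives the bracket of step $j$ the weight
$\frac{2j}{k(k+1)}$. Hence $\Phi_{k+1}\le\zeta+2(48\Lambda+4\Gamma)B/\sqrt k$. By
Lemma \ref{lem:moreau}, removing the smoothing adds at most
$2\lambda^2\beta_{k+1}\le20\Lambda B/\sqrt k$. The three cases follow by substitution.
\end{proof}

If $X$ is a minimizer with $\|X\|_{tr}=B$, then $\mu_X$ is $\mu$ plus the Lagrange
multiplier of that constraint. So (b) gives the $1/\sqrt k$ rate in the purely
constrained formulation as well.

The matrix $X$ need not be a minimizer. By (c), if {\em any} method attains accuracy
$\eps\Gamma B$ with a sum of $r$ rank one terms, then Algorithm \ref{alg:main}
attains $2\eps\Gamma B$ in $\calO(r^2/\eps^4)$ iterations. In this sense rank is the
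only obstruction.

\subsection{Minimizers of Arbitrary Rank}

It remains to show that, in the general case, there are always near-minimizers of
bounded rank. Without the $\ell_1$ term this is Maurey's sampling argument
\cite{maurey}. With it, the support must be reduced before sampling. The natural
support is a staircase, and plain truncation to a staircase can increase the trace
norm by an unbounded factor. We therefore treat the large and the small singular
values separately. The second step below is a quantitative relative of the Erdos
density theorem \cite{erdos}, and the third uses the de la Vall\'ee Poussin kernel.

\begin{theorem}
\label{thm:cara}
There is an absolute constant $c$ with the following property. Let
$0<\eps\le\gamma\le\frac12$ and $R=\eps^{-c/\gamma^2}$. For every nonzero
$X\in\R^{n\times n}$ there are a matrix $Z$ of rank at most $R$ and a matrix $M$ with
entries in $[0,1]$ such that
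\[
\|Z-X\|_F\le\eps\|X\|_{tr},\quad\|Z\|_{tr}\le(1+\gamma)\|X\|_{tr},\quad\|Z-M\odot X\|_1\le\eps\|X\|_1.
\]
In particular $\|Z\|_1\le(1+\eps)\|X\|_1$. Moreover, $Z$ has at most
$R\,\|X\|_1^2/\|X\|_{tr}^2$ nonzero entries.
\end{theorem}

\begin{proof}
It suffices to obtain the three inequalities with $\eps,\gamma$ multiplied by absolute
constants. Normalize $\|X\|_{tr}=1$ and let $\ell=\|X\|_1$. In a balanced
factorization put $x_i=\|a_i\|$, $y_j=\|\tilde a_j\|$. We ignore zero rows and columns
(Corollary \ref{cor:stair} and its proof apply equally to rectangular matrices), and
we order the columns so that $y_j$ is nonincreasing. Define
\[
\Omega(K)=\{(i,j):\ell x_iy_j\ge1/K\}.
\]
Since $\sum x_i^2y_j^2=1$ and $|X_{ij}|\le x_iy_j$, for every $K>0$ we have
\begin{equation}
|\Omega(K)|\le K^2\ell^2,\qquad\sum_{(i,j)\notin\Omega(K)}X_{ij}^2\le\frac1K.
\label{eq:omega}
\end{equation}

{\em Step 1: a gap in the spectrum.} Let $Q=\lceil\eps^{-6}\rceil$. For some
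$j\in\{1,\dots,\lceil1/\gamma\rceil\}$, the singular values with indices in
$(Q^j,Q^{j+1}]$ sum to at most $\gamma$. Put $r=Q^j$, $K=Qr$, and split the singular value
decomposition at the indices $r$ and $K$ as $X=X^{(1)}+X^{(2)}+X^{(3)}$. Let $Y$ be the
restriction of $X$ to $\Omega(K)$. The $i$-th singular value is at most $1/i$, so with
\eqref{eq:omega} we obtain
\[
\|X^{(2)}\|_{tr}\le\gamma,\quad\|X^{(2)}+X^{(3)}\|_F\le\eps^3,\quad
\|X^{(3)}\|_F,\ \|Y-X\|_F\le\eps^3/\sqrt r.
\]

{\em Step 2: the large singular values.} Let $P$ be the orthogonal projection onto the row
space of $X^{(1)}$, and let $T$ be the lower triangular matrix with
$T+T^\top=2\eps^{-2}P$. Then $\|T\|_F\le2\sqrt r/\eps^2$, and for every vector $v$,
\[
\|(I+T)v\|^2=\|v\|^2+2\eps^{-2}\|Pv\|^2+\|Tv\|^2.
\]
Hence the lower triangular matrix $\Psi=T(I+T)^{-1}=I-(I+T)^{-1}$ satisfies
\[
\|\Psi\|\le1,\quad\|I-\Psi\|\le1,\quad\|P(I-\Psi)\|\le\eps,\quad\|\Psi\|_F\le2\sqrt r/\eps^2.
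\]
Set $X'=Y\Psi$. Each row of $\Omega(K)$ is an initial segment of the columns, so $X'$ is
supported on $\Omega(K)$. Also $\|X'\|_F\le1$. From the identities
\begin{align*}
X'-X^{(1)}&=(Y-X)\Psi+X^{(2)}\Psi+X^{(3)}\Psi-X^{(1)}P(I-\Psi),\\
X'-X&=(Y-X)\Psi-(X^{(2)}+X^{(3)})(I-\Psi)-X^{(1)}P(I-\Psi)
\end{align*}
and the inequality $\|H\Psi\|_{tr}\le\|H\|_F\|\Psi\|_F$, we get
$\|X'-X^{(1)}\|_{tr}\le5\eps+\gamma\le6\gamma$ and $\|X'-X\|_F\le2\eps$. As
$\|X^{(1)}\|_{tr}+\|X-X^{(1)}\|_{tr}=1$, it follows that
\begin{equation}
\|X'\|_{tr}+\|X-X'\|_{tr}\le1+12\gamma.
\label{eq:additive}
\end{equation}

{\em Step 3: restoring the $\ell_1$ norm.} Let $w=\log K$, $W=w/\gamma$ and
\[
\varphi(t)=\frac{(W-|t|)_+-(w-|t|)_+}{W-w},\qquad M_{ij}=\varphi\bigl(\log(\ell x_iy_j)\bigr).
\]
The function $\varphi$ takes values in $[0,1]$, equals one on $[-w,w]$ and vanishes
outside $[-W,W]$. For $a>0$, the function $(1-|t|/a)_+$ is the characteristic function of
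a probability distribution. For real $\xi$, multiplying the entries of a matrix by
$(\ell x_iy_j)^{\mathrm i\xi}$ amounts to multiplying it on both sides by diagonal unitary
matrices. Therefore, for every $H$,
\[
\|M\odot H\|_{tr}\le\frac{W+w}{W-w}\|H\|_{tr}\le(1+4\gamma)\|H\|_{tr}.
\]
Define $Z_0=X'+M\odot(X-X')$. It is supported on $\Omega(e^W)$, it satisfies
$\|Z_0-X\|_F\le2\eps$, and $\|Z_0\|_{tr}\le(1+4\gamma)(1+12\gamma)$ by \eqref{eq:additive}.
The entries of $Z_0-M\odot X$ are $(1-M_{ij})X'_{ij}$. Since $X'$ is supported on
$\Omega(K)$, they vanish unless $\ell x_iy_j>K$. By \eqref{eq:omega} there are at most
$\ell^2/K^2$ such entries, and so $\|Z_0-M\odot X\|_1\le\ell/K\le\eps\ell$.

{\em Step 4: sampling.} By Corollary \ref{cor:stair}, $Z_0$ is a convex combination of
rank one matrices supported on $\Omega(e^W)$, each of trace norm $\|Z_0\|_{tr}$. Let $Z$
be the average of $J=\lceil e^{2W}/\eps^2\rceil$ independent samples from this
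combination. Then $\|Z\|_{tr}\le\|Z_0\|_{tr}$, and for some outcome
\[
\|Z-Z_0\|_F\le\|Z_0\|_{tr}/\sqrt J=\calO(\eps e^{-W}).
\]
The support of $Z-Z_0$, like that of $Z$, has at most $e^{2W}\ell^2$ elements, so
$\|Z-Z_0\|_1=\calO(\eps\ell)$. Finally $\rank Z\le J$ and
$W=\calO(\gamma^{-2}\log(1/\eps))$.
\end{proof}

\begin{corollary}
\label{cor:uniform}
Consider the general case, and let $\eps\in(0,\frac12]$.
\begin{itemize}
\item[(a)] With $\Lambda/\Gamma$ a suitable function of $\eps$ alone,
Algorithm \ref{alg:main} attains $F(X_k)\le\min F+\eps\Gamma B$ after
$\exp(\calO(\eps^{-2}\log(1/\eps)))$ iterations.
\item[(b)] Let $\mu=0$ and $\gamma\in[\eps,\frac12]$. If the algorithm is run with
$(1+\gamma)B$, $(1+\gamma)\Gamma$ in place of $B,\Gamma$ and a suitable $\Lambda$, the same
objective value is attained after $\eps^{-\calO(1/\gamma^2)}$ iterations.
\end{itemize}
\end{corollary}

\begin{proof}
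Let $\Xi=\nabla f(0)-\calS(\nabla f(0);\lambda/2)$, and write
$f+\lambda\|\cdot\|_1=\tilde f+\tilde g$, where $\tilde f=f-\lb\Xi,\cdot\rb$ and
$\tilde g=\lambda\|\cdot\|_1+\lb\Xi,\cdot\rb$. The function $\tilde f$ is
$\Gamma$-Lipschitz on the Frobenius ball of radius $2B$. The function $\tilde g$ is a sum
of nonnegative sublinear functions of the entries, and it lies between
$\frac\lambda2\|\cdot\|_1$ and $\frac{3\lambda}2\|\cdot\|_1$.

Let $X$ be a minimizer, which we may assume nonzero. From $F(X)\le F(0)$ we get
$\lambda\|X\|_1\le2\Gamma B$. For the matrices of Theorem \ref{thm:cara},
\[
\tilde f(Z)\le\tilde f(X)+\eps\Gamma B,\qquad
\tilde g(Z)\le\tilde g(M\odot X)+3\eps\Gamma B\le\tilde g(X)+3\eps\Gamma B.
\]
In case (b) this gives $F(Z)\le F(X)+4\eps\Gamma B$. In case (a) take $\gamma=\eps$.
Then $Z/(1+\eps)$ has trace norm at most $\|X\|_{tr}$ and objective value at most
$F(X)+5\eps\Gamma B$. Apply Corollary \ref{cor:rate}(c) to these matrices and divide
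$\eps$ by a constant.
\end{proof}

\subsection{Implementation Details}

Apart from the gradient of $f$ and step (IV), an iteration costs $\calO(n^2)$
operations. The singular vectors in (IV) need only moderate accuracy. Indeed, the
entries of $Z_k-S_k$ have modulus at most $3\lambda/2$, and Lemma \ref{lem:weights} gives
$\|\Delta_t\|_F\|\tilde\Delta_t\|_F\le2/\theta\le8\kappa\sqrt k$. Hence
\[
\|\Delta_tZ_k\tilde\Delta_t\|\le\Gamma+12\Lambda\sqrt k.
\]
For a symmetric matrix $H$ and $e\le\|H\|$, the Lanczos method with a random start finds a
Rayleigh quotient within $e$ of the largest eigenvalue, with probability $1-\eta$, using
$\calO(\sqrt{\|H\|/e}\,\log(2n/\eta))$ matrix-vector products \cite{lanczos}. Singular
pairs are obtained from the symmetric dilation. So each pair costs
$\calO(\sqrt{k(1+\Lambda/\Gamma)}\,\log(2n/\eta))$ products, and the total work is $n^2$
times a polynomial in $k$, $\Lambda/\Gamma$ and $\log(n/\eta)$.

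Neither $r$ nor $\mu_X$ has to be known. Given a budget of $k$ iterations, one can run
the algorithm with $\Lambda=2^j\Gamma$ for $0\le j\le\log_2k$ and keep the best
of the results and the zero matrix. This preserves the bounds up to constant factors,
because $F(0)-\min F\le\Gamma B$.

\section{Applications}
\label{sec:applications}

Consider first the recovery of a {\em sparse and low rank matrix} \cite{emile}, with
the loss used in the simulations of \cite{hcgs}.

\begin{example}
Let $f(X)=\frac12\|\Pi(X-X^\natural-\Xi)\|_F^2$, where $\Pi$ keeps the observed entries,
$\|X^\natural\|_F\le B$ and the noise satisfies $|\Xi_{ij}|\le\lambda/2$. We may take
$\Gamma=18B$, although the noise can have Frobenius norm of order $\lambda n$. If there is a
minimizer of rank $r$ and $0<\mu\le B$, accuracy $\eps B^2$ takes
$\calO(r^2B^2/(\mu^2\eps^2))$ iterations. For {\em covariance estimation}, where $X$ is
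constrained to be positive semidefinite, the factor $r^2$ and the rank assumption
disappear.
\end{example}

Next consider the relaxation of {\em sparse PCA} \cite{aspremont} for a symmetric matrix $C$,
\begin{equation}
V=\max\{\lb C,X\rb-\lambda\|X\|_1:\tr X=1,\ X\succeq0\}.
\label{eq:spca}
\end{equation}

\begin{corollary}
\label{cor:spca}
Let $c<V$, $\Gamma=\|\calS(C-cI;\lambda/2)\|_F$ and $\eps\in(0,1)$. Algorithm
\ref{alg:main} yields a feasible point of \eqref{eq:spca} with value at least
$V-\eps(V-c)$ after
\[
\calO\left(\Bigl(\frac\Gamma{V-c}\Bigr)^4\frac1{\eps^2}\right)
\]
iterations. The rank of this point obeys the same bound.
\end{corollary}

\begin{proof}
Take $f(X)=-\lb C-cI,X\rb$, $B=1$ and $L=\mu=0$. A solution $X$ of \eqref{eq:spca} has
$\mu_X=-F(X)=V-c\le\Gamma$. By Corollary \ref{cor:rate}(b), the error is at most
$240\Gamma^2/((V-c)\sqrt k)$. Once $F(X_{k+1})<0$, dividing $X_{k+1}$ by its trace does not
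increase $F$.
\end{proof}

\begin{example}
Let $C=I+\vartheta vv^\top+\Xi$, where $\|v\|=1$, $|\Xi_{ij}|\le\lambda/2$ and
$\lambda\|v\|_1^2\le\vartheta/3$. With $c=1$ we have $\Gamma\le\vartheta$ and
$V-1\ge\vartheta/2$. So $\calO(1/\eps^2)$ iterations suffice, for all $n$ and all such $v$.
The bound from \eqref{eq:old} carries the additional factor $(\lambda n/\vartheta)^2$.
\end{example}

\section{A Lower Bound}
\label{sec:lower}

The ratio $\Gamma^2/V^2$ plays the role of a stable rank. We now show that a polynomial
dependence on it is unavoidable for methods that add a bounded number of rank one
terms per iteration. As in \cite{jaggi,lan}, the argument bounds the rank of every
approximate solution.

\begin{theorem}
\label{thm:lower}
There is a constant $c_0>0$ such that, for all large $n$, some instance of
\eqref{eq:spca} with $\lambda=\frac12$, $\|C\|=10^4$ and $\|C\|_F=100\sqrt n$ has $V>16$,
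while every feasible matrix of rank at most $c_0n$ has value less than $14$.
\end{theorem}

\begin{proof}
Let $d=10^4$. There is $\rho>0$ such that, with probability tending to one, a random
$d$-regular graph on $n$ vertices has two properties. Its smallest eigenvalue is at
least $-3\sqrt d$ \cite{friedman}, and every set $S$ of at most $\rho n$ vertices spans at
most $2|S|$ edges \cite[Thm.~4.16]{hoory}. Let $C$ be the adjacency matrix of such a graph.
The matrix $(I+C/(3\sqrt d))/n$ is feasible and has value $\sqrt d/6-\frac12>16$.

Let $X=AA^\top$ be feasible, of rank $r\le\rho n/(4\pi d^3)$ and of nonnegative value.
Then $\|X\|_1\le2d$. Put $x_i=\|a_i\|$, so that $\|x\|=1$. Lemma \ref{lem:gauss} with $M=I$
gives $\|x\|_1^2\le\pi rd$. The set $S=\{i:x_i\ge\|x\|_1/(\rho n)\}$ has at most $\rho n$
elements, and
\[
\sum_{i\notin S}x_i^2\le\frac{\|x\|_1^2}{\rho n}\le\frac1{4d^2}.
\]
Since $|X_{ij}|\le x_ix_j$ and $\|C\|=d$, the pairs with an index outside $S$ contribute at
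most $1$ to $\lb C,X\rb$.

Every nonempty subset of $S$ induces a graph with a vertex of degree at most four. So $S$
can be ordered in such a way that each vertex has at most four later neighbors. The pairs
inside $S$ thus contribute at most $4\sum_i\|X_i\|$, which is at most
$\sqrt{8\pi\|X\|_1}$ by Lemma \ref{lem:gauss} with $M=A$. The value of $X$ is therefore at most
\[
1+\sqrt{8\pi\|X\|_1}-\tfrac12\|X\|_1\le1+4\pi<14.\qedhere
\]
\end{proof}

Thus, if only the operator norm of the data is bounded, such methods can need
$\Omega(n)$ iterations for constant relative accuracy. In our parameters (with $c=0$),
they need $\Omega(\Gamma^2/V^2)$ iterations for constant relative accuracy and
$\Omega(1/\eps^2)$ iterations for accuracy $\eps\Gamma$.

\section{Conclusion}

We have shown that adding an elementwise $\ell_1$ penalty to a trace norm problem does
not destroy the dimension independence of conditional gradient methods. With row and
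column weights in the smoothing, and a weighted trace norm restriction on the steps,
the hybrid approach converges at rates that are uniform in the size of the matrix and in
the sparsity parameter. It still uses only elementwise operations and dominant singular
vectors.

Two quantitative questions remain open. In the semidefinite case, the worst case number
of iterations for accuracy $\eps\Gamma B$ lies between $\eps^{-2}$ and $\eps^{-4}$. In the
general case, we do not know whether the rank in Theorem \ref{thm:cara} can be made
polynomial in $1/\eps$ when $\gamma=\eps$. By Corollary \ref{cor:rate}, such an
improvement would carry over to the algorithm at once.

\end{document}
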